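# Convergence Rates of a Hybrid Nonlinear Conjugate Gradient Method under the Weak Wolfe Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kaelo proved that his hybrid conjugate gradient method with weak Wolfe steps satisfies $\liminf\|g_k\|=0$ when the objective is bounded below and has a Lipschitz gradient. We give rates for the same method, with no added restart and for every choice of weak Wolfe steps. If the objective is also strongly convex with condition number $\kappa$, then $O(\kappa\log(1/\epsilon))$ iterations reduce the error by the factor $\epsilon$. If it is convex with a bounded level set, the error in the function value is $O(k^{-1/2})$. Without convexity, $\exp(O(\epsilon^{-2}))$ iterations give $\|g_k\|<\epsilon$. Examples show that the first and third bounds have the correct worst-case order when the sufficient decrease parameter is at most $1/15$.

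**Key words:** *hybrid conjugate gradient, weak Wolfe conditions, linear convergence, iteration complexity*

**Mathematics Subject Classification:** *90C30, 90C25, 90C60, 65K05*

## 1 Introduction

We study the problem

$$\min\{f(x):x\in\mathbb R^n\},\tag{1.1}$$

where $f$ has a continuous gradient $g$. Starting from $x_0$, a nonlinear conjugate gradient method computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1),\tag{1.2}$$

with $g_k=g(x_k)$. Write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The classical parameters of Fletcher and Reeves [6], Polak, Ribière and Polyak [13, 14], Hestenes and Stiefel [8], and Dai and Yuan [2] are

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\quad \beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\quad \beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\quad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}.$$

We take step lengths $\alpha_k>0$ that satisfy the weak Wolfe conditions

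$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\tag{1.3}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{1.4}$$

where $0<\delta<\sigma<1$. Throughout, $\eta=\delta(1-\sigma)$.

Hybrid methods switch between parameters in order to keep the convergence theory of FR and DY while avoiding their long runs of tiny steps [3, 7, 15]. Kaelo [9] built such a hybrid from the formulas of Dai and Wen [4] and of Yueting and Mingyuan [18]. His main result [9, Theorem 3.4] is that $\liminf\|g_k\|=0$ if $f$ is bounded below and $g$ is Lipschitz near the initial level set. It gives no rate, and its proof makes no use of the switching rule.

Rates are known for several other methods. R-linear convergence on strongly convex functions holds for a number of modified formulas, for example [17]. Restarts or switches to other iterations yield explicit complexity bounds [1, 10, 11], including the accelerated order $\sqrt\kappa$ in [10]. For the classical methods without restarts, the best explicit bounds on this class that we know are those of Das Gupta, Freund, Sun and Taylor [5], which assume exact line searches. Their bound for PRP amounts to $O(\kappa^2\log(1/\epsilon))$ iterations, and their contraction factor for FR tends to one as $k$ grows. These bounds treat each iteration as an inexact steepest descent step. We know of no earlier rate for Kaelo's method.

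We prove the following for that method under the assumptions of [9]. Here $L$ is the Lipschitz constant of $g$.

1. If $f$ is $m$-strongly convex and $\kappa=L/m$, then for all weak Wolfe steps
$$f(x_k)-\min f\le 2\cdot2^{-\eta k/(273\kappa)}\,(f(x_0)-\min f)$$
(Theorem 3.8). For $\delta\le1/15$ the linear dependence on $\kappa$ cannot be improved (Theorem 4.1).
2. If $f$ is convex with a bounded level set, then $f(x_k)-\min f=O(k^{-1/2})$, and $\|g_k\|<\epsilon$ is reached in $O(\epsilon^{-2}\log(1/\epsilon))$ iterations (Theorem 3.10).
3. With no further assumption, $\exp(O(\epsilon^{-2}))$ iterations suffice (Theorem 3.4), as can be read off the proofs in [2, 9]. For $\delta\le1/4$ this order is attained (Theorem 4.2). Thus some additional hypothesis is necessary for a polynomial bound.

The upper bounds hold for a class of parameters that also contains the one in [4].

Two estimates lead to the first result. One shows that the switching rule keeps $\tan^2\theta_k\le2\kappa$, where $\theta_k$ is the angle between $d_k$ and $-g_k$. Used one step at a time, this gives only $O(\kappa^2)$ iterations per halving of the error. The other estimate looks at many steps together, and shows that the costs of a bad angle and of bad conditioning add instead of multiplying.

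Section 2 describes the method and its search directions. The rates are proved in Section 3, the worst-case examples are given in Section 4, and Section 5 concludes.

## 2 Description of the Method

Fix $\mu\ge1$ and let $\phi_k\in[0,\pi]$ be the angle between $g_k$ and $g_{k-1}$. We consider parameters of the form

$$\beta_k=\frac{w_k\|g_k\|^2}{\mu|g_k^Td_{k-1}|+d_{k-1}^Ty_{k-1}}.\tag{2.1}$$

Kaelo's method, stated in [9] for $\mu>1$, is the choice

$$w_k=\begin{cases}1-\cos\phi_k,&0\le g_k^Tg_{k-1}\le\|g_k\|^2,\\ 1,&\text{otherwise}.\end{cases}\tag{2.2}$$

The upper bounds use only the following properties:

$$0\le w_k\le1,\qquad\text{and}\qquad w_k\|g_k\|\le\|y_{k-1}\|\ \text{ whenever }\ g_k^Tg_{k-1}\le\|g_k\|^2.\tag{2.3}$$

The second is related to Property (∗) of Gilbert and Nocedal [7], but is required on only some of the iterations.

The choice (2.2) satisfies (2.3). Indeed, we always have

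$$\|y_{k-1}\|\ge\|g_k\|\sin\phi_k\ge\|g_k\|(1-|\cos\phi_k|),$$

and $\|y_{k-1}\|\ge\|g_k\|$ when $g_k^Tg_{k-1}<0$. The same inequality covers the choice $w_k=1-|\cos\phi_k|$ of [4]. The truncated HS choice

$$w_k=\max\{0,\min\{1,g_k^Ty_{k-1}/\|g_k\|^2\}\}\tag{2.4}$$

satisfies (2.3) by the Cauchy–Schwarz inequality.

**Algorithm 2.1.** Hybrid conjugate gradient method

1. Choose $x_0$, $\mu\ge1$ and $0<\delta<\sigma<1$. Put $d_0=-g_0$ and $k=0$.
2. Take any $\alpha_k>0$ satisfying (1.3) and (1.4), and put $x_{k+1}=x_k+\alpha_kd_k$.
3. Increase $k$ by one. Form $\beta_k$ from (2.1), with $w_k$ satisfying (2.3).
4. Put $d_k=-g_k+\beta_kd_{k-1}$ and return to Step 2.

We denote by $N(\epsilon)$ the first index with $\|g_k\|<\epsilon$. If some $g_k$ vanishes, the run ends at a stationary point and our estimates hold up to that index. We therefore suppose that $g_k\neq0$ for all $k$. Put

$$a_k=-g_k^Td_k,\qquad r_k=\frac{a_k}{\|g_k\|^2},\qquad t_k=\frac{g_k^Td_{k-1}}{a_{k-1}},\qquad \rho_k=\frac{\beta_ka_{k-1}}{a_k},$$

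$$u_k=\frac{d_k}{\|d_k\|},\qquad v_k=\frac{a_k}{\|d_k\|}=\|g_k\|\cos\theta_k.$$

Thus $v_k$ is the rate at which $f$ decreases at $x_k$ in the unit direction $u_k$. The normalization $d_k/a_k$ in the next proof comes from Dai and Yuan [2].

**Lemma 2.2.** *Algorithm 2.1 satisfies $1/2\le r_k\le2$ for all $k\ge0$. For $k\ge1$,*

$$0\le\rho_k\le\frac1{1+|t_k|},\qquad \rho_k^2(1+t_k)\le w_k^2,\tag{2.5}$$

$$\tan^2\theta_k=\rho_k^2\Big(\frac{\|g_k\|^2}{v_{k-1}^2}-t_k^2\Big),\tag{2.6}$$

$$v_k\ge v_{k-1}\sin\theta_k,\qquad \frac1{v_k^2}\le\frac1{v_{k-1}^2}+\frac1{\|g_k\|^2}.\tag{2.7}$$

*Proof.* We have $r_0=1$. Suppose $a_{k-1}>0$, and abbreviate $t=t_k$, $w=w_k$. Condition (1.4) says that $t\ge-\sigma$. The denominator in (2.1) equals $a_{k-1}(1+t+\mu|t|)\ge a_{k-1}$. Hence (1.2) gives

$$r_k=1-\frac{wt}{1+t+\mu|t|},\qquad \rho_k=\frac{w}{1+(1-w)t+\mu|t|}.$$

If $t\ge0$, then $1/2\le r_k\le1$ and $\rho_k\le w/(1+t)$. If $t<0$, then $1\le r_k\le1+\sigma$ and

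$$\rho_k\le \frac{w}{1+w|t|}\le\min\Big\{w,\frac1{1+|t|}\Big\}.$$

In both cases $a_k>0$ and (2.5) holds.

The vectors $p_k=d_k/a_k$ satisfy

$$p_k=\rho_kp_{k-1}-g_k/a_k,\qquad g_k^Tp_k=-1,\qquad g_k^Tp_{k-1}=t,\qquad \|p_k\|=1/v_k.$$

The component of $p_k$ along $g_k$ has length $1/\|g_k\|$. Its component orthogonal to $g_k$ is $\rho_k$ times that of $p_{k-1}$, and so has squared length $\rho_k^2(v_{k-1}^{-2}-t^2/\|g_k\|^2)$. This proves (2.6).

In particular, $\tan\theta_k\le\|g_k\|/v_{k-1}$. Both parts of (2.7) now follow from $v_k=\|g_k\|\cos\theta_k$. □

When $g_k^Tg_{k-1}>\|g_k\|^2$, condition (2.3) permits $w_k=1$, and Kaelo's method makes this choice. The next lemma shows that such an iteration cannot increase a large angle.

**Lemma 2.3.** *If $g_k^Tg_{k-1}>\|g_k\|^2$, then $\tan\theta_k\le\max\{1,\tan\theta_{k-1}\}$.*

*Proof.* Put $u=u_{k-1}$, $v=v_{k-1}$, $t=t_k$ and $T=\tan\theta_{k-1}$. We can write

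$$g_{k-1}=v(-u+h),\qquad g_k=v(tu+h'),$$

with $h,h'$ orthogonal to $u$ and $\|h\|=T$. Let $\zeta=\|h'\|$. Then (2.6) reads $\tan\theta_k=\rho_k\zeta$, and the hypothesis gives

$$t^2+\zeta^2<-t+\zeta T.$$

If $\zeta\le1$, then $\tan\theta_k\le1$. If $\zeta>1$, dividing by $\zeta$ gives

$$\zeta\le T+|t|\le(1+|t|)\max\{1,T\},$$

and (2.5) completes the proof. □

## 3 Global Convergence and Rates

We begin with the hypotheses of [9].

**Assumption 3.1.** *The function $f$ is bounded below on $\mathcal L=\{x:f(x)\le f(x_0)\}$.*

**Assumption 3.2.** *There is $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y$ in a neighborhood of $\mathcal L$.*

The next lemma is the standard estimate behind Zoutendijk's condition.

**Lemma 3.3.** *Under Assumption 3.2,*

$$f(x_k)-f(x_{k+1})\ge\delta v_k\|s_k\|\ge\frac{\eta}{L}v_k^2.\tag{3.1}$$

*Proof.* The first inequality is (1.3), and it keeps the iterates in $\mathcal L$. By (1.4), $(1-\sigma)v_k\le u_k^Ty_k\le L\|s_k\|$, which gives the second. □

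**Theorem 3.4 (General functions).** *Let Assumptions 3.1 and 3.2 hold, and suppose that $f(x_0)-\inf f\le\Delta$. Then Algorithm 2.1 satisfies*

$$N(\epsilon)\le\exp\Big(\frac{L\Delta}{\eta\epsilon^2}\Big)\qquad\text{for every }\epsilon>0.$$

*In particular, $\liminf\|g_k\|=0$.*

*Proof.* Suppose that $\|g_k\|\ge\epsilon$ for all $k<N$. Since $v_0=\|g_0\|$, (2.7) gives $v_k^2\ge\epsilon^2/(k+1)$ for $k<N$. Summing (3.1) yields $\Delta\ge(\eta\epsilon^2/L)\ln(N+1)$. □

We now introduce convexity. We state it on a set, so that the lemmas can be used both globally and locally.

**Assumption 3.5.** *The set $\Omega$ is closed and convex, has nonempty interior, and contains a point $x^*$ with $g(x^*)=0$. On $\Omega$, $f$ is convex and $g$ is $L$-Lipschitz.*

If $f$ is convex, has a minimizer $x^*$ and satisfies Assumption 3.2, then $\Omega=\mathcal L$ has these properties. Its interior contains $x_1$. We write

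$$e_k=f(x_k)-f(x^*).$$

We use the Baillon–Haddad theorem in the form of [12, Theorem 3.1]. It states that a differentiable convex function with an $L$-Lipschitz gradient on an open convex set satisfies

$$\|g(x)-g(y)\|^2\le L\,(g(x)-g(y))^T(x-y)\tag{3.2}$$

on that set. Under Assumption 3.5, continuity extends (3.2) from the interior of $\Omega$ to all of $\Omega$.

**Lemma 3.6.** *Let Assumption 3.5 hold and let $x_{k-1},x_k\in\Omega$. Then*

$$\tan^2\theta_k\le\max\Big\{1,\ \tan^2\theta_{k-1},\ \frac{L\|s_{k-1}\|}{v_{k-1}}\Big\}.\tag{3.3}$$

*If $f$ is $m$-strongly convex on $\Omega$ and $\kappa=L/m$, then*

$$\tan^2\theta_k\le\max\{\tan^2\theta_{k-1},\,2\kappa\}.\tag{3.4}$$

*Proof.* If $g_k^Tg_{k-1}>\|g_k\|^2$, then (3.3) follows from Lemma 2.3. Otherwise (2.6), (2.5) and (2.3) give

$$\tan^2\theta_k\le\frac{\rho_k^2\|g_k\|^2}{v_{k-1}^2}\le\frac{\|y_{k-1}\|^2}{(1+t_k)v_{k-1}^2}.$$

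By (3.2),

$$\|y_{k-1}\|^2\le Ls_{k-1}^Ty_{k-1}=L(1+t_k)v_{k-1}\|s_{k-1}\|,$$

and (3.3) follows.

Under strong convexity,

$$0\ge f(x_k)-f(x_{k-1})\ge-v_{k-1}\|s_{k-1}\|+\tfrac m2\|s_{k-1}\|^2.$$

Thus $\|s_{k-1}\|\le2v_{k-1}/m$. Since $\kappa\ge1$, this gives (3.4). □

The order of (3.4) is correct. For $f(x)=\frac12\big((x^{(1)})^2+\kappa(x^{(2)})^2\big)$ and $g_0=(\sqrt\kappa,1)$, an exact first step of Kaelo's method gives $\tan^2\theta_1=(\kappa-1)^2/(4\kappa)$. Combining (3.4) directly with (3.1) therefore loses a factor $\kappa$.

The next lemma recovers that factor. It treats the vector $-v_ku_k$ as an average of past gradients, a viewpoint that goes back to Wolfe's conjugate subgradient method [16].

**Lemma 3.7.** *Let Assumptions 3.2 and 3.5 hold, and let $E,D,S>0$. Let $I$ be a finite set of consecutive indices such that, for all $k\in I$,*

$$x_k\in\Omega,\qquad E/2<e_k\le E,\qquad\|x_k-x^*\|\le D,\qquad\sec\theta_k\le S.$$

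*Then*

$$|I|\le2+\frac{5S^2}{\delta}+\frac{128LD^2}{\eta E}.\tag{3.5}$$

*Proof.* For $k\in I$ define

$$\Psi_k=v_k\big(u_k^T(x^*-x_k)+D\big),\qquad\text{so that}\qquad0\le\Psi_k\le2Dv_k.$$

When $k-1,k\in I$, define also

$$Y_k=v_{k-1}\big(u_{k-1}^T(x^*-x_k)+D\big)\ge0.$$

By (3.1),

$$Y_k=\Psi_{k-1}-v_{k-1}\|s_{k-1}\|\ge\Psi_{k-1}-\frac{e_{k-1}-e_k}{\delta}.\tag{3.6}$$

We first compare $\Psi_k$ with $Y_k$. By (1.2), $u_k=b_ku_{k-1}-g_k/\|d_k\|$ with $b_k\ge0$. Since $\|g_k\|/\|d_k\|=\cos\theta_k/r_k$,

$$b_k^2=\Big\|u_k+\frac{g_k}{\|d_k\|}\Big\|^2=1-\frac{2r_k-1}{r_k^2}\cos^2\theta_k.$$

Because $r_k\ge1/2$, the fraction on the right lies in $[0,1]$. Hence $\sin\theta_k\le b_k\le1$. Convexity gives $g_k^T(x_k-x^*)\ge e_k$, and so

$$\begin{aligned}u_k^T(x^*-x_k)+D&=b_k\frac{Y_k}{v_{k-1}}+(1-b_k)D+\frac{g_k^T(x_k-x^*)}{\|d_k\|}\\&\ge\sin\theta_k\,\frac{Y_k}{v_{k-1}}+\frac{e_k}{\|d_k\|}.\end{aligned}$$

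Multiply by $v_k$. Using (2.7) and $v_k/\|d_k\|=\cos^2\theta_k/r_k\ge\frac12\cos^2\theta_k$, we obtain

$$\Psi_k\ge Y_k\sin^2\theta_k+\frac{e_k}{2}\cos^2\theta_k\ge Y_k\sin^2\theta_k+\frac E4\cos^2\theta_k.\tag{3.7}$$

Call $k\in I$ *low* if $\Psi_k<E/8$, and *high* otherwise. Put $\widehat\Psi_k=\min\{\Psi_k,E/8\}$. We count the two kinds of index separately.

Suppose that $k-1,k\in I$ and $k$ is low. Then (3.7) forces $Y_k<E/8$, and therefore

$$\Psi_k\ge Y_k+\Big(\frac E4-Y_k\Big)\cos^2\theta_k\ge Y_k+\frac E{8S^2}.$$

Together with (3.6), this gives

$$\widehat\Psi_k-\widehat\Psi_{k-1}+\frac{e_{k-1}-e_k}{\delta}\ge\frac{E}{8S^2}.\tag{3.8}$$

If instead $k$ is high, the left side of (3.8) is nonnegative. The sum of these left sides over all $k$ with $k-1,k\in I$ is at most $E/8+E/(2\delta)$. Hence, apart from the first index of $I$, there are at most $S^2(1+4/\delta)\le5S^2/\delta$ low indices.

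A high index has $v_k\ge E/(16D)$. By (3.1),

$$e_k-e_{k+1}\ge\frac{\eta E^2}{256LD^2}.$$

The total decrease within $I$ is less than $E/2$. Hence, apart from the last index of $I$, there are at most $128LD^2/(\eta E)$ high indices. Adding the two counts proves (3.5). □

We can now prove the main result.

**Theorem 3.8 (Strongly convex functions).** *Let $f$ be $m$-strongly convex with minimizer $x^*$, let Assumption 3.2 hold, and put $\kappa=L/m$. Then every run of Algorithm 2.1 satisfies*

$$\frac m2\|x_k-x^*\|^2\le f(x_k)-f(x^*)\le2\cdot2^{-\eta k/(273\kappa)}\big(f(x_0)-f(x^*)\big),\qquad k\ge0.$$

*In particular, $x_k\to x^*$ and $g_k\to0$ R-linearly.*

*Proof.* Take $\Omega=\mathcal L$. The first inequality follows from strong convexity. Since $\theta_0=0$, (3.4) gives $\sec^2\theta_k\le1+2\kappa\le3\kappa$ for all $k$.

Fix $E>0$. The indices with $E/2<e_k\le E$ are consecutive, and they satisfy $\|x_k-x^*\|^2\le2E/m$. Apply Lemma 3.7 with $D^2=2E/m$ and $S^2=3\kappa$. The number of these indices is at most

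$$2+\frac{15\kappa}{\delta}+\frac{256\kappa}{\eta}\le\frac{273\kappa}{\eta}=:M.$$

Taking $E=e_0,e_0/2,\dots,e_0/2^{j-1}$, we see that at most $jM$ indices satisfy $e_k>2^{-j}e_0$. Since $e_k$ decreases, $e_k\le2^{-\lfloor k/M\rfloor}e_0$. The statement about $g_k$ follows from $\|g_k\|\le L\|x_k-x^*\|$. □

The same argument applies near a minimizer of a nonconvex function.

**Corollary 3.9.** *Let Assumptions 3.1 and 3.2 hold. If the iterates of Algorithm 2.1 converge to a point $x^*$ near which $f$ is strongly convex, then they converge R-linearly.*

*Proof.* Theorem 3.4 gives $g(x^*)=0$. Take for $\Omega$ a small closed ball about $x^*$, and let $\kappa=L/m$, where $m$ is a strong convexity constant on $\Omega$. Choose $k_0$ such that $x_k\in\Omega$ for $k\ge k_0$.

By (3.4), $\sec^2\theta_k\le\max\{\sec^2\theta_{k_0},3\kappa\}$ for $k\ge k_0$. As in the preceding proof, Lemma 3.7 then bounds the number of indices $k\ge k_0$ with $E/2<e_k\le E$, independently of $E$. □

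**Theorem 3.10 (Convex functions).** *Let $f$ be convex with $\mathcal L$ bounded, and let Assumption 3.2 hold. Let $x^*$ be a minimizer and put $D=\max_{x\in\mathcal L}\|x-x^*\|$. Then every run of Algorithm 2.1 satisfies $g_k\to0$ and*

$$f(x_k)-f(x^*)\le\frac{11LD^2}{\sqrt{\eta(k+1)}},\qquad k\ge0.\tag{3.9}$$

*Moreover, if $0<\epsilon\le LD$ and $\Lambda=LD/\epsilon$, then*

$$N(\epsilon)\le\frac{\Lambda^2}{\eta}\,(137+94\log_2\Lambda).\tag{3.10}$$

*Proof.* Take $\Omega=\mathcal L$. For every $k$ we have

$$e_k/D\le\|g_k\|\le LD,\qquad e_k\le LD^2/2,\qquad\|s_k\|\le2D.$$

We first bound the angles. Suppose that $\|g_j\|\ge\gamma>0$ for all $j\le k$, and put $K=2LD/\gamma\ge2$. By (3.3), for $1\le j\le k$,

$$\sec^2\theta_j\le\max\{2,\ \sec^2\theta_{j-1},\ 1+K\sec\theta_{j-1}\}.$$

Induction from $\theta_0=0$ gives

$$\sec\theta_k\le K+1\le3LD/\gamma.\tag{3.11}$$

To prove (3.9), suppose that some index satisfies $E/2<e_k\le E$. Then $Q=LD^2/E>1$. For each such index, (3.11) applies with $\gamma=E/(2D)$ and gives $\sec\theta_k\le6Q$. By Lemma 3.7, the number of these indices is at most

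$$2+\frac{180Q^2}{\delta}+\frac{128Q}{\eta}\le\frac{310Q^2}{\eta}.$$

For $\tau>0$, sum this bound over $E=2^j\tau$, $j\ge1$. It follows that at most $104L^2D^4/(\eta\tau^2)$ indices satisfy $e_k>\tau$. For a given $k$ and any $\tau<e_k$, there are at least $k+1$ such indices. Letting $\tau\uparrow e_k$ proves (3.9). Every cluster point of the bounded sequence $\{x_k\}$ is therefore a minimizer, so $g_k\to0$.

To prove (3.10), consider only the indices $k<N(\epsilon)$. For these, (3.11) gives $\sec\theta_k\le3\Lambda$.

Those with $e_k>\epsilon^2/L$ fall in the ranges $E/2<e_k\le E$ with $E=2^j\epsilon^2/L$ and $1\le j<2\log_2\Lambda$. By Lemma 3.7, the $j$th range contains at most $(47+128\cdot2^{-j})\Lambda^2/\eta$ of them.

Each remaining index has $e_k\le\epsilon^2/L$ and, by (3.1), $e_k-e_{k+1}\ge\eta\epsilon^2/(9L\Lambda^2)$. There are thus at most $9\Lambda^2/\eta$ remaining indices. Adding the counts proves (3.10). □

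**Remark 3.11.** The hybrid $\beta_k=\max\{0,\min\{\beta_k^{HS},\beta_k^{DY}\}\}$ of Dai and Yuan [3] is given by (2.1) and (2.4) with $\mu=0$. Suppose that it is used with the strong Wolfe conditions, so that $|t_k|\le\sigma$. The formulas for $r_k$ and $\rho_k$ in the proof of Lemma 2.2 then give

$$\frac12\le r_k\le\frac1{1-\sigma},\qquad0\le\rho_k\le1,\qquad\rho_k^2(1+t_k)\le\frac{w_k^2}{1-\sigma}.$$

Hence (2.6) and (2.7) still hold. Lemma 2.3 is immediate, because $w_k=0$ under its hypothesis. Lemma 3.6 holds with $L/(1-\sigma)$ in place of $L$. In the proof of Lemma 3.7, the term $e_k/2$ in (3.7) becomes $(1-\sigma)e_k$, and the threshold $E/8$ becomes $(1-\sigma)E/4$. Theorems 3.8 and 3.10 therefore hold for this method too, with the numerical constants replaced by constants depending on $\sigma$.

## 4 Worst-Case Examples

In this section $w_k$ is Kaelo's choice (2.2), and $\mu\ge1$ and $\sigma\in(\delta,1)$ are arbitrary. Each example exhibits one admissible sequence of weak Wolfe steps. Both cover the value $\delta=10^{-4}$ used in the experiments of [9].

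**Theorem 4.1.** *Let $\delta\le1/15$ and $\kappa\ge14$, and let $f(x)=\frac12\big((x^{(1)})^2+\kappa(x^{(2)})^2\big)$ on $\mathbb R^2$. There is a run of Kaelo's method with $x_0\neq0$ and*

$$f(x_k)\ge\Big(\frac{\kappa-7}{\kappa+7}\Big)^{2k}f(x_0)\ge\exp(-56k/\kappa)\,f(x_0),\qquad k\ge0.$$

*Proof.* Put $\xi=\sqrt{14}$ and choose $x_0$ with $g_0=(1,\xi)$. We maintain the following property: $g_k=\nu_k(1,(-1)^k\xi)$ with $\nu_k>0$, and $d_k$ is a positive multiple of $-(1,(-1)^k\vartheta_k\xi)$ with $1/7\le\vartheta_k\le1$. It holds for $k=0$ with $\vartheta_0=1$.

Suppose that it holds for $k$. By symmetry we may take $k$ even. Write $\nu=\nu_k$, $\vartheta=\vartheta_k$ and $X=14\vartheta\in[2,14]$. Choose $\alpha_k$ so that

$$s_k=-\frac{2\nu}{\kappa\vartheta+1}(1,\vartheta\xi).$$

Then

$$g_{k+1}=\lambda\nu(1,-\xi),\qquad\lambda=\frac{\kappa\vartheta-1}{\kappa\vartheta+1}\in\Big[\frac{\kappa-7}{\kappa+7},1\Big),$$

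and $f(x_{k+1})=\lambda^2f(x_k)$. Moreover,

$$t_{k+1}=\lambda\frac{X-1}{X+1}\in\Big(0,\frac{13}{15}\Big),$$

so (1.4) holds. Since $f$ is quadratic,

$$f(x_k)-f(x_{k+1})=\tfrac12(1-t_{k+1})\alpha_ka_k\ge\tfrac1{15}\alpha_ka_k,$$

and (1.3) holds as well.

As $g_{k+1}^Tg_k<0$, we have $w_{k+1}=1$. Therefore

$$d_{k+1}=-\lambda\nu\big[(1,-\xi)+B(1,\vartheta\xi)\big],\qquad 0<B=\frac{15\lambda}{1+X+(\mu+1)\lambda(X-1)}\le\frac{15}{3X-1}.$$

This has the required form with $\vartheta_{k+1}=(1-B\vartheta)/(1+B)\le1$. Also,

$$14\vartheta_{k+1}=\frac{14-BX}{1+B}\ge\frac{27X-14}{3X+14}\ge2,$$

because $X\ge2$. This completes the induction. Finally, $\ln\frac{\kappa+7}{\kappa-7}\le\frac{14}{\kappa-7}\le\frac{28}{\kappa}$. □

Together with Theorem 3.8, this shows that for fixed $\delta\le1/15$, fixed $\sigma$ and $\kappa\ge14$, the worst-case number of iterations needed to reduce the error by a factor $\epsilon\le1/2$ is $\Theta(\kappa\log(1/\epsilon))$.

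The second example adapts Powell's slow spiral for the FR method [15]. We place the spiral on a quartic well, where the switching rule selects $w_k=1$, and join many wells by long steps.

**Theorem 4.2.** *Let $\delta\le1/4$. There is an absolute constant $C$ with the following property. For all $L,\Delta,\epsilon>0$ with $L\Delta/\epsilon^2\ge C$, there are a $C^\infty$ function $f$ on $\mathbb R^2$ and a run of Kaelo's method such that $g$ is $L$-Lipschitz, $\mathcal L$ is bounded, $f(x_0)-\inf f\le\Delta$, and*

$$N(\epsilon)\ge\exp\Big(\frac{L\Delta}{C\epsilon^2}\Big).$$

*Proof.* Fix an integer $J\ge1$. We construct centers $z_0,\dots,z_J$ and a run on which

$$f(x)=\tfrac14\|x-z_j\|^4-1000(j+1)\qquad\text{for }\|x-z_j\|\le8.\tag{4.1}$$

Every iterate constructed will lie at distance between $1$ and $7$ from a center, so that $1\le\|g_k\|\le343$.

Every step will have $t_k=0$ and $w_k=1$. Then (1.4) holds and $\rho_k=1$, and (2.6) gives

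$$\sin\theta_k=\frac{v_k}{v_{k-1}},\qquad\frac1{v_k^2}=\frac1{v_{k-1}^2}+\frac1{\|g_k\|^2}.\tag{4.2}$$

Let $l_j$ denote the last index spent near $z_j$. We maintain $v_{l_j}\le7^{-j}$. To start, take $z_0=0$, $x_0=(1,0)$ and $l_0=0$, so that $v_0=1$.

*The step to the next well.* Let $j<J$ and $l=l_j$. Put $x_{l+1}=x_l+7^{j+3}u_l$. Choose a unit vector $q$ orthogonal to $d_l$ with $q^Tg_l\le0$, and set $z_{j+1}=x_{l+1}-7q$. Then $g_{l+1}=343q$, so $t_{l+1}=0$ and $w_{l+1}=1$. By (4.1), $f$ decreases by at least $1000-7^4/4>343$, while $\alpha_la_l=v_l\|s_l\|\le343$. Thus (1.3) holds.

*The steps inside a well.* Write $z=z_{j+1}$ and $R_k=\|x_k-z\|$, so that $R_{l+1}=7$. For $k\ge l+1$, as long as $7v_k\ge v_l$, let $x_{k+1}$ be the point nearest to $z$ on the search line. Then $t_{k+1}=0$ and $R_{k+1}=R_k\sin\theta_k$. By (4.2),

$$R_{k+1}=7v_k/v_l\ge1.$$

The decrease in $f$ is

$$\tfrac14R_k^4(1-\sin^4\theta_k)\ge\tfrac14R_k^4\cos^2\theta_k=\tfrac14\alpha_ka_k,$$

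so (1.3) holds. We also have $\cos\phi_{k+1}=\sin\theta_k\in(0,1)$ and $\|g_{k+1}\|=\|g_k\|\sin^3\theta_k$. Hence $g_{k+1}^Tg_k>\|g_{k+1}\|^2$, and (2.2) gives $w_{k+1}=1$.

By (4.2), $v_k^{-2}$ grows by at least $343^{-2}$ at each step. There is thus a first index $k\geq l+1$ with $7v_k<v_l$, and we take it as $l_{j+1}$. It satisfies $v_{l_{j+1}}\le7^{-j-1}$.

Since $\|g_k\|\ge1$ throughout, (4.2) gives

$$l_J+1\ge v_{l_J}^{-2}\ge49^J.\tag{4.3}$$

*The function.* The distance $\|z_{j+1}-z_j\|$ differs from $7^{j+3}$ by at most $14$. For $i<j$, therefore,

$$\|z_j-z_i\|\ge7^{j+2}-14-2\sum_{h=0}^{j-2}7^{h+3}\ge\tfrac12\,7^{j+2}>16(7^i+7^j).$$

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define

$$f(x)=\sum_{j=0}^J\left[\frac14\,\chi\Big(\frac{\|x-z_j\|}{8}\Big)\|x-z_j\|^4-1000(j+1)\,\chi\Big(\frac{\|x-z_j\|}{8\cdot7^j}\Big)\right].$$

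The summands have disjoint supports, so (4.1) holds. Since $(j+1)/49^j\le1$, the Hessian is bounded by a constant $L_0$ independent of $J$. Also $f(x_0)-\inf f\le1001J$. The level set is bounded, because $f$ has compact support and $f(x_0)<0$.

Finally, replace $f$ by

$$x\mapsto\frac{\epsilon^2L_0}{L}\,f\Big(\frac{Lx}{\epsilon L_0}\Big)$$

and rescale the run. This preserves (1.3), (1.4), (2.1) and (2.2), multiplies the gradients by $\epsilon$, and makes $g$ $L$-Lipschitz. Take $C=1001L_0$ and $J=\lfloor L\Delta/(C\epsilon^2)\rfloor$. Then the initial gap is at most $\Delta$, and (4.3) gives

$$N(\epsilon)\ge49^J\ge\exp\Big(\frac{L\Delta}{C\epsilon^2}\Big).\qquad\square$$

## 5 Conclusion

We have strengthened the global convergence theorem for Kaelo's hybrid method to explicit iteration bounds that hold for all weak Wolfe steps. On smooth strongly convex functions, the method needs $O(\kappa\log(1/\epsilon))$ iterations, the same order as steepest descent. Under the original assumptions alone, the bound is $\exp(O(\epsilon^{-2}))$. Both orders are attained when $\delta\le1/15$. On smooth convex functions with a bounded level set we obtained the rate $O(k^{-1/2})$, and we do not know whether this exponent is optimal.
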